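\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cK}{\mathcal K}

\title{\bfseries How good can a Pandora's rule be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent pays to open boxes one at a time, and her utility depends on all the prizes she finds. Olszewski and Weber defined a generalized Pandora's rule for this problem, and showed that it is always optimal only if the problem is essentially Weitzman's. On the way they isolated a much wider class of utilities, those separable by rank. This class includes the utility of an employer who does not yet know how many vacancies she will have.

We ask what fraction of the optimal net payoff an index rule can guarantee in this class. For the generalized Pandora's rule we find the exact fraction for every utility. For the employer it is the reciprocal of the mean number of vacancies, so it can be arbitrarily small. We then construct another generalization of Weitzman's rule, which earns at least one third of the optimum for every utility in the class. In large markets it earns one half of an ex ante upper bound, a fraction that comes from the ballot theorem and that no policy can improve. Outside the class, every index rule may fail to guarantee anything.
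\end{abstract}

\section{Weitzman's problem when several prizes count}

\subsection{Filling an unknown number of vacancies}

Pandora has $n$ closed boxes. Box $i$ costs $c_i\ge0$ to open and holds a prize $X_i\ge0$. The prizes are independent, with known distributions $F_i$. She opens boxes one by one for as long as she likes, and keeps the best prize. Weitzman \cite{We} showed that she need only compute, for each box separately, the least $z\ge 0$ with $c_i\ge E(X_i-z)^+$. She should open boxes in decreasing order of these reservation values, and stop when none of those remaining exceeds the prize she holds.

Suppose now that Pandora is an employer and the boxes are candidates. Only after the interviews will she learn her number of vacancies, $M\ge1$, which is independent of the prizes. Write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the entries of a finite vector $x$, padded with zeros. Having found prizes $x$, she expects to receive
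\begin{equation}\label{eq:weights}
u(x)=\sum_{\ell\ge1}w_\ell\,x_{(\ell)},\qquad w_\ell=\Pr(M\ge\ell).
\end{equation}
This is an instance of the problem of Olszewski and Weber \cite{OW}, in which a policy that opens the random set $S$ of boxes \emph{earns}
\[
E\Big[u(X_S)-\sum_{i\in S}c_i\Big].
\]
We write $V$ for the most that any policy earns, and assume $Eu(X_i)<\infty$.

Olszewski and Weber extended Pandora's rule to general $u$ and found that it is seldom optimal. For \eqref{eq:weights}, it is optimal for all costs and distributions only if $M=1$. But a rule that appraises each box separately is still useful if it loses little.

\paragraph{Question 1}
{\itshape What fraction of $V$ does the generalized Pandora's rule guarantee? Is there a rule of the same kind whose guarantee does not deteriorate as more prizes count?}

\subsection{Index rules and their guarantees}

Let $(x,y)$ denote $x$ with the entry $y$ appended, and put
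\[
\Delta(y\mid x)=u(x,y)-u(x),\qquad \gamma_i(x)=E\Delta(X_i\mid x)-c_i .
\]
We call $\gamma_i(x)$ the \emph{gain} of box $i$ at $x$. A policy earns the expected sum of the gains of the boxes it opens, each evaluated at the moment of opening.

\begin{definition}[Index rule]
An index rule gives each closed box an index, which depends only on $u$, the prizes found so far, and that box's own $(c_i,F_i)$. It opens a box of greatest index, and stops when no index is positive. Its \emph{guarantee} for $u$ is the greatest $\alpha$ such that it earns at least $\alpha V$ for every collection of boxes, however ties are broken.
\end{definition}

\begin{definition}[Generalized Pandora's rule \cite{OW}]
This is the index rule whose index is the reservation value
\[
z_i(x)=\min\{y\ge0:\ \gamma_i(x,y)\le0\},\qquad \min\varnothing=\infty .
\]
\end{definition}

Thus the reservation value is the size of one fictitious prize that would just deter Pandora from opening the box.

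\subsection{Utilities that are separable by rank}

We use the first two assumptions of \cite{OW}. Both are in force everywhere except in Theorem~\ref{thm:limits}(b).

\begin{assumption}
The utility $u$ is symmetric, continuous, nondecreasing and submodular, with $u(\varnothing)=0$ and $u(x,0)=u(x)$.
\end{assumption}

\begin{assumption}
If $y\le z\le z'$ then $\Delta(y\mid x,z)=\Delta(y\mid x,z')$.
\end{assumption}

Submodularity is meant in the lattice sense. It implies that adding or raising a prize never increases a gain. So once no gain is positive, nothing more can be earned.

\begin{lemma}[{\cite[Lemma 2]{OW}}]\label{lem:OW}
Under Assumptions 1 and 2, $u(x)=\sum_\ell f_\ell(x_{(\ell)})$, where the functions $f_k$ and $g_k=f_k-f_{k+1}$ are continuous, nondecreasing and zero at $0$.
\end{lemma}

We call such a utility \emph{separable by rank}. With $f=\lim_k f_k$ it can be written
\begin{equation}\label{eq:shelves}
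u(x)=\sum_\ell f(x_{(\ell)})+\sum_{k\ge1}\ \sum_{\ell=1}^k g_k(x_{(\ell)}).
\end{equation}
One may picture the $k$th term of the double sum as a shelf with $k$ places, on which the best $k$ prizes are displayed. Let $\cK=\{k:g_k\not\equiv0\}$. We exclude the trivial additive case $\cK=\varnothing$. The utilities for which \cite{OW} proves the generalized rule optimal for all costs and distributions are then those with $\cK=\{1\}$.

Removing $f$ from \eqref{eq:shelves} and subtracting $Ef(X_i)$ from $c_i$ changes no gain. So from now on we take $f=0$, and let $c_i$ denote the net cost, which may be negative.

Define a measure $\mu$ on pairs $(k,t)\in\{1,2,\dots\}\times[0,\infty)$ by $\mu(\{k\}\times[0,y))=g_k(y)$. It has no atoms. Let $N_x(t)$ be the number of entries of $x$ exceeding $t$, so that $N_x(t)\ge k$ if and only if $t<x_{(k)}$. Then
\begin{align}
u(x)&=\int\min\{k,N_x(t)\}\,d\mu,\label{eq:u}\\
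\Delta(y\mid x)&=\mu\{t<y,\ N_x(t)<k\},\label{eq:Delta}\\
\Delta(y\mid x)-\Delta(y\mid x,z)&=\mu\{t<\min(y,z),\ N_x(t)=k-1\}.\label{eq:second}
\end{align}
We use \eqref{eq:Delta} to define $\Delta$ and $\gamma_i$ also when $x$ has an infinite entry. It is immediate from \eqref{eq:Delta} that any finite list of functions $g_k$ as in Lemma~\ref{lem:OW} gives a utility satisfying both assumptions. Two sums will recur:
\[
H(x)=\sum_k g_k(x_{(k)}),\qquad W(x)=\sum_k k\,g_k(x_{(k)}).
\]
Both are at most $u(x)$.

In Section 2 we show that the guarantee of the generalized Pandora's rule is exactly $\inf_x H(x)/W(x)$. Our main result is in Section 3. There we replace the single fictitious prize by Poisson streams of fictitious arrivals, and obtain an index rule whose guarantee is at least $1/3$ for every $u$. Section 4 shows that some loss is unavoidable, and that Assumption 2 cannot be dropped.

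The closest earlier work treats objectives in which a selected prize has the same worth whatever its rank. Kleinberg, Waggoner and Weyl \cite{KWW} and Singla \cite{Si} solve the problem of selecting the best $k$ prizes, or the best independent set of a matroid. Singla also converts greedy approximation algorithms into search policies, when the objective is the sum of the selected prizes plus a term that does not depend on their values. Choi \cite{Ch} shows that gross substitutes is necessary for any index rule to be exactly optimal, and is sufficient for objectives of this last form. Unequal positive weights in \eqref{eq:weights} fall outside that form, and we know of no earlier guarantee for them that is uniform in the weights.

Our proofs borrow two ideas. In Section 2 we cap prizes at their reservation values, as in \cite{KWW}, a device related to Weber's prevailing charge \cite{Web}. In Section 3 we bound the optimum by revenue plus surplus at suitable prices, as is done for prophet inequalities \cite{SC,FGL}.

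We end this introduction with an example of how the generalized Pandora's rule goes wrong.

\paragraph*{Example 1.}
Fix $K\ge2$ and a small $p>0$, and let
\[
u(x)=x_{(1)}+p^{-2}\big(x_{(1)}+\dots+x_{(K)}\big).
\]
Every prize is $1$ or $p^2$. There are $K-1$ poor boxes, each holding $1$ with probability $p^2$ and costing $p^{-2}EX_i+p^2/3$. There are $K$ good boxes, each holding $1$ with probability $p$ and costing $p^{-2}EX_i+p/2$.

For the first $K$ openings the terms in $p^{-2}$ cancel. Any later opening adds at most $1+p^{-2}(X_i-p^2)$ to the utility, so it has negative gain. This is therefore Weitzman's problem with a budget of $K$ openings.

While at most $K-2$ boxes have been opened and no $1$ has appeared, poor boxes have reservation value $2/3$ and good boxes have $1/2$. So the rule begins with the poor boxes, opens at most one good box, and earns at most $p/2+O(p^2)$. Opening all the good boxes instead earns at least $1-(1-p)^K-Kp/2=Kp/2-O(p^2)$. As $p\to0$ the rule obtains at most $1/K+o(1)$ of the optimum.

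\section{The exact guarantee of the generalized Pandora's rule}

We begin with a lemma, proved in Appendix A. Run the generalized Pandora's rule. For each box $i$ that it opens, let $z_i$ be the reservation value at the moment of opening. Let $\kappa$ be the vector of capped prizes $\min(X_i,z_i)$ of the opened boxes.

\begin{lemma}\label{lem:capped}
There is a number $\sigma\ge0$ such that the rule earns $\sigma+EH(\kappa)$, and $V\le\sigma+EW(\kappa)$.
\end{lemma}

\begin{theorem}\label{thm:exact}
The guarantee of the generalized Pandora's rule is
\[
\rho(u)=\inf_{x:\,W(x)>0}\ \frac{\sum_k g_k(x_{(k)})}{\sum_k k\,g_k(x_{(k)})}.
\]
For the utility \eqref{eq:weights} it is $1/EM$.
\end{theorem}

\paragraph{Remark.}
We have $\rho(u)=1$ if and only if $\cK=\{1\}$, which recovers Theorems 1 and 2 of \cite{OW} under Assumption 2. As in that paper, the instances that show sharpness use ties between infinite reservation values. But if $\cK\subseteq\{1,\dots,K\}$ then $\rho(u)\ge1/K$, and Example 1 shows that this bound is sharp even when all reservation values are finite and only identical boxes are tied.

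\begin{proof}
Lemma~\ref{lem:capped} shows that the guarantee is at least $\rho(u)$.

For the converse take $x_1\ge\dots\ge x_m$ with $W(x)>0$. If $f_{j+1}(x_j)=0$ for some $j<m$, then $g_k(x_k)=0$ for all $k>j$, and those entries can be deleted without changing $H$ or $W$. So assume $f_{j+1}(x_j)>\epsilon>0$ for all $j<m$. Use the following boxes, whose prizes are certain.
\begin{itemize}
\item For each $j<m$, a poor box with prize $x_j$ and cost $f_{j+1}(x_j)-\epsilon$.
\item For each $j\le m$, a good box with prize $x_j$ and cost $\Delta(x_j\mid x)$.
\end{itemize}
By \eqref{eq:u} and \eqref{eq:Delta}, opening just the good boxes earns
\[
\int\Big(\min\{k,N_x(t)\}-N_x(t)\,1_{\{N_x(t)<k\}}\Big)d\mu=\int k\,1_{\{N_x(t)\ge k\}}\,d\mu=W(x).
\]

For every $y$ we have $\Delta(x_j\mid x_1,\dots,x_{j-1},y)\ge f_{j+1}(x_j)$. So poor box $j$ has infinite reservation value when its predecessors have been opened. The rule may therefore open the poor boxes in order, with gains $g_j(x_j)+\epsilon$.

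Every good box has gain $0$ at $x$. By \eqref{eq:second} it has gain $g_m(x_m)$ at $(x_1,\dots,x_{m-1})$. If the rule opens one, it finds a prize of at least $x_m$ and stops. It thus earns $H(x)+(m-1)\epsilon$. Now let $\epsilon\to0$.

For \eqref{eq:weights} we have $g_k(y)=\Pr(M=k)\,y$. Both $H$ and $W$ are linear in the ordered vector, so it suffices to consider vectors of $m$ ones. For these, $W/H=E[M\mid M\le m]$, which increases to $EM$.
\end{proof}

\section{A Pandora's rule with a universal guarantee}

One fictitious prize takes one place on each shelf, however long the shelf is. This is why the generalized Pandora's rule secures $g_k$ where $kg_k$ may be available. We shall instead crowd each shelf at a rate proportional to its length.

Let $\xi_1,\xi_2,\dots$ be independent Poisson processes of rate $1$. An arrival in $\xi_j$ takes one place on every shelf $k\ge j$. By time $s$, shelf $k$ has lost
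\[
\Pi_k(s)=\xi_1(s)+\dots+\xi_k(s)
\]
places. Define
\[
W_s(x)=\begin{cases}\displaystyle\sum_{k\in\cK}k\,g_k\big(x_{(k-\Pi_k(s))}\big)&\text{if }\Pi_k(s)<k\text{ for all }k\in\cK,\\ \infty&\text{otherwise,}\end{cases}
\]
and, for $r\ge0$,
\begin{equation}\label{eq:Phi}
\Phi_r(x)=E\int_0^\infty\big(r-W_s(x)\big)^+ds .
\end{equation}
Let $\tau=\inf\{s:\Pi_k(s)\ge k\text{ for some }k\in\cK\}$ and $\theta=E\tau$. Each $\Pi_k$ takes mean time $1$ to reach $k$, so $\theta\le1$. Since $W_s(x)\ge W(x)$, we have
\begin{equation}\label{eq:ends}
\Phi_r(\varnothing)=\theta r,\qquad \Phi_r(x)=0\ \text{ if } r\le W(x).
\end{equation}
The Poisson processes serve only to define the function $\Phi_r$. The rule itself is deterministic.

\begin{definition}[Poisson Pandora's rule]
This is the index rule whose index $r_i(x)$ is the least $r\ge0$ such that
\begin{equation}\label{eq:index}
u(x)+\Phi_r(x)\ \ge\ -c_i+E\big[u(x,X_i)+\Phi_r(x,X_i)\big],
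\end{equation}
or $\infty$ if there is no such $r$.
\end{definition}

In Weitzman's problem $u(x)+\Phi_r(x)=\max\{x_{(1)},r\}$, and we recover his rule. When $\cK$ is finite, \eqref{eq:Phi} is a finite sum. For example, if $\cK=\{1,2\}$ then
\[
\Phi_r(x)=\tfrac12\big(r-g_1(x_{(1)})-2g_2(x_{(2)})\big)^++\tfrac14\big(r-g_1(x_{(1)})-2g_2(x_{(1)})\big)^+ .
\]

It is convenient to put
\begin{equation}\label{eq:D}
D_r(x,y)=\Phi_r(x)-\Phi_r(x,y)=E\int_0^\tau\big[\min\{r,W_s(x,y)\}-\min\{r,W_s(x)\}\big]ds .
\end{equation}
This is zero at $r=0$, and is nondecreasing and $\theta$-Lipschitz in $r$. Write $D_\infty$ for its limit. Inequality \eqref{eq:index} says that $\gamma_i(x)\le ED_r(x,X_i)$. So it holds precisely when $r\ge r_i(x)$, and a box has positive index if and only if it has positive gain.

We compare the rule with an \emph{ex ante bound}, obtained by replacing the counts in \eqref{eq:u} with their expectations:
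\[
\overline V=\max_{q\in[0,1]^n}\Big\{\int\min\Big\{k,\sum_i q_i\Pr(X_i>t)\Big\}d\mu-\sum_iq_ic_i\Big\}.
\]
We need three lemmas, proved in Appendices B, C and D. A \emph{price function} is a measurable function $b(k,t)$ with values in $[0,1]$.

\begin{lemma}\label{lem:dual}
For every price function $b$,
\[
V\le\overline V\le\int kb\,d\mu+\sum_{i=1}^n\Big(E\int_{t<X_i}(1-b)\,d\mu-c_i\Big)^+ .
\]
\end{lemma}

\begin{lemma}\label{lem:theta}
Always $\theta\ge1/2$. If $\cK\subseteq\{1,\dots,K\}$ then $\theta\ge(K+1)/(2K)$.
\end{lemma}

The next lemma is the reason for the choice of $\Phi_r$. It says that the amount by which a prize lowers $\Phi_r$ can be collected through prices whose total is controlled by $r$, however many shelves there are.

\begin{lemma}\label{lem:prices}
For every $x$ and every finite $r\ge W(x)$ there is a price function $b$ with $\int kb\,d\mu\le r$ and
\[
\int_{t<y}(1-b)\,d\mu=\Delta(y\mid x)-D_r(x,y)\quad\text{for all }y\ge0 .
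\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every utility satisfying Assumptions 1 and 2, all costs and distributions, and any way of breaking ties, the following hold.

(a) The Poisson Pandora's rule earns at least $\dfrac{\theta}{1+\theta}\,\overline V$, and hence at least $V/3$.

(b) It earns at least $\lambda\theta\overline V$, where $\lambda$ is the probability that every box it opens has a duplicate, with the same $(c_i,F_i)$, that it leaves closed.

(c) If $\cK$ has only one element, it is optimal.
\end{theorem}

\begin{proof}
Suppose the rule opens boxes $i_1,\dots,i_m$, where $m$ is random. Let $x^j$ be the vector of the first $j$ prizes, and put
\[
r^j=r_{i_j}(x^{j-1})\quad(1\le j\le m),\qquad r^{m+1}=W(x^m),
\]
\[
R=\min_{1\le j\le m+1}r^j,\qquad G=\sum_{j=1}^m\gamma_{i_j}(x^{j-1}).
\]
Then $R$ is finite, every term of $G$ is positive, and the rule earns $EG$.

\emph{Step 1: on every run, $\overline V\le R+G$.} Choose $j$ with $r^j=R$ and let $x=x^{j-1}$. We have $R\ge W(x)$. For $j=m+1$ this is the definition. For $j\le m$ it holds because box $i_j$ has positive gain, whereas $D_r(x,\cdot)=0$ for $r\le W(x)$.

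Lemmas~\ref{lem:dual} and~\ref{lem:prices} now give
\begin{equation}\label{eq:certificate}
\overline V\le R+\sum_{i=1}^n\Big(\gamma_i(x)-\int D_R(x,y)\,dF_i(y)\Big)^+ .
\end{equation}
A box that is still closed at $x$ has index at most $R$, so its term is zero. The term of a box already opened is at most $\gamma_i(x)^+$, which is at most the gain it had when it was opened. These terms sum to at most $G$.

\emph{Step 2: $EG\ge\theta ER$.} By \eqref{eq:ends}, $\Phi_R(x^0)=\theta R$ and $\Phi_R(x^m)=0$. So on every run
\begin{equation}\label{eq:telescope}
\theta R=\sum_{j=1}^mD_R(x^{j-1},X_{i_j})\le\sum_{j=1}^mD_{r^j}(x^{j-1},X_{i_j}).
\end{equation}
Condition on the history just before a $j$th opening. This fixes $i_j$, $x^{j-1}$ and $r^j>0$, and $X_{i_j}$ still has distribution $F_{i_j}$. For every $r<r^j$ the conditional mean of $D_r(x^{j-1},X_{i_j})$ is less than $\gamma_{i_j}(x^{j-1})$. By monotone convergence it is at most this gain at $r=r^j$, even if $r^j=\infty$. Taking expectations in \eqref{eq:telescope} completes the step.

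Together the steps give $EG\ge\theta(\overline V-EG)$. With Lemma~\ref{lem:theta} this proves (a).

On the event described in (b), every term of the sum in \eqref{eq:certificate} equals the term of a closed box, and so is zero. Hence $R\ge\overline V$ on that event, and Step 2 proves (b).

For (c), let $\cK=\{k\}$. The process $\Pi_k$ spends mean time $1/k$ at each integer, so
\[
u(x)+\Phi_r(x)=\sum_{\ell=1}^k\max\{g_k(x_{(\ell)}),\,r/k\}.
\]
Let $\zeta_i$ be Weitzman's reservation value for the prize $g_k(X_i)$ and cost $c_i$. Then $r_i(x)=k\zeta_i$ if $\zeta_i>g_k(x_{(k)})$, and $r_i(x)=0$ otherwise. Boxes with $\zeta_i=\infty$ have $c_i\le0$, so nothing is lost by opening them first. After that the rule opens boxes in decreasing order of $\zeta_i$, until the $k$th best value found is at least every remaining $\zeta_i$. This policy is optimal for the sum of the best $k$ values, by the case of a uniform matroid in \cite{KWW} or \cite[Theorem 1.2]{Si}.
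\end{proof}

\subsection{Application to large markets}

Take a finite list of boxes with positive net costs, and supply $m$ independent copies of each. Then $\lambda\to1$ as $m\to\infty$. To see this, let $X^1,X^2,\dots$ be the successive prizes from copies of box $i$, and let $\bar F(t)=\Pr(X_i>t)$. The rule opens all $m$ copies only if $\gamma_i(X^1,\dots,X^{m-1})>0$. By Markov's inequality and \eqref{eq:Delta}, the probability of this is at most
\[
\frac1{c_i}\int\bar F(t)\,\Pr\big(\mathrm{Bin}(m-1,\bar F(t))<k\big)\,d\mu .
\]
This tends to $0$ by dominated convergence, since $\int\bar F\,d\mu=Eu(X_i)<\infty$.

In the limit, therefore, the rule earns at least half of $\overline V$, and at least the fraction $(K+1)/(2K)$ if $\cK\subseteq\{1,\dots,K\}$. Neither fraction can be improved by any policy.

\paragraph*{Example 2.}
Let $K\ge2$, let $g_k(y)=K\min\{(y-K+k)^+,1\}$ for $k\le K$, and let $g_k=0$ for $k>K$. There are $n\ge K$ identical boxes, with prizes uniform on $\{1,\dots,K\}$ and cost $c=K(K+1)/2-1$. Taking $\sum_iq_i=K$ shows that $\overline V\ge\sum_{k\le K}Kk-Kc=K$.

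Call shelf $k$ full if at least $k$ of the prizes found exceed $K-k$. The gain of a box is $1$ minus the sum of those $k$ whose shelves are full. So it is optimal to stop as soon as some shelf is full. Apply the ballot theorem (stated in Appendix C) to the numbers of prizes equal to $K,K-1,\dots,1$. It shows that no shelf is full after $j\le K$ openings with probability $1-j/K$. Hence
\[
V=\sum_{j=0}^{K-1}\Big(1-\frac jK\Big)=\frac{K+1}2\le\frac{K+1}{2K}\,\overline V .
\]

\section{Limits to the guarantee of any index rule}

\begin{theorem}\label{thm:limits}
(a) For $u(x)=x_{(1)}+\min\{x_{(2)},1\}$, which satisfies Assumptions 1 and 2, every index rule has guarantee less than $0.87$.

(b) Let $\psi$ be concave, nondecreasing and not linear, with $\psi(0)=0$ and finite slope at $0$. For $u(x)=\psi(\sum_ix_i)$, which satisfies Assumption 1, every index rule has guarantee $0$.

Both statements remain true if the rule may break ties by a fixed priority among the pairs $(c,F)$.
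\end{theorem}

The utility in (b) is that of Example 1 in \cite{OW}, where Pandora's rule is shown to be optimal when all prizes are $0$ or $1$. The proof below needs just two positive prize values.

\begin{proof}
Fix a priority for ties. Before anything is opened, the rule then has a strict preference between any two different boxes, regardless of the other boxes present.

(a) Let box $(d,h)$ hold $2$ with probability $h$ and $1$ otherwise, at cost $1+h-\delta d$, where $\delta=10^{-3}$. We use
\[
\mathsf A=(10,\,0.4),\qquad \mathsf B=(4,\,0.01),\qquad \mathsf C=(25,\,1).
\]
A box has gain $\delta d$ initially, and also after a single prize $1$. After a prize $2$, or after any two prizes, its gain is at most $\delta d-h<0$. So the best policy that starts with box $i$ earns
\[
\delta\Big[d_i+(1-h_i)\max_{j\ne i}d_j\Big].
\]
With boxes $\mathsf A,\mathsf B,\mathsf C$, starting with $\mathsf B$ can earn $28.75\delta$, and anything else earns at most $25\delta$. A rule that does start with $\mathsf B$ also starts with $\mathsf B$ when the boxes are $\mathsf A,\mathsf A,\mathsf B$. There it earns at most $13.9\delta$, while $V=16\delta$. Both ratios are less than $0.87$.

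(b) We adapt the familiar obstacle to packing a knapsack greedily. Let $\beta$ be the slope of $\psi$ at $0$. Choose $y>0$ at which the right derivative is $\beta-\delta$ with $\delta>0$. Fix an integer $m\ge2$, and then a sufficiently small $\epsilon>0$. A small box holds $\epsilon$ and costs $(\beta-\delta/m)\epsilon$. A large box holds $y$ and costs $\psi(y)-\delta\epsilon/2$.

After a large box, a small one has gain at most $(\delta/m-\delta)\epsilon<0$. After a small box, a large one has gain
\[
\psi(y+\epsilon)-\psi(y)-\psi(\epsilon)+\delta\epsilon/2\le-\delta\epsilon/2+o(\epsilon)<0 .
\]
If the rule prefers the small box, offer one of each. It earns at most $\delta\epsilon/m$, while $V\ge\delta\epsilon/2$. If it prefers the large box, offer one large and $m^2$ small ones. It earns at most $\delta\epsilon/2$, while
\[
V\ge\psi(m^2\epsilon)-m^2(\beta-\delta/m)\epsilon=m\delta\epsilon-o(\epsilon).
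\]
In either case the guarantee is at most $2/m$, and $m$ is arbitrary.
\end{proof}

\section{Conclusions}

In \cite{OW}, Assumption 2 is a step towards a negative result about exact optimality. We have seen that, together with Assumption 1, it is enough for an index rule to be within a constant factor of optimal, provided the index is suitably chosen. Weitzman's rule has been found to survive approximately in other settings too. For example, Gergatsouli and Tzamos \cite{GT} show that a version of it is within a constant factor of the best fixed order when boxes are correlated and total cost is minimized. On the negative side, Singla \cite{Si} shows that general submodular objectives, net of costs, are hard to approximate. Theorem~\ref{thm:limits}(b) is of a different kind, since it holds for one fixed symmetric utility and places no limit on computation.

We have not determined the best guarantee that index rules can give uniformly over utilities separable by rank. It lies between $1/3$ and $0.87$. Measured against $\overline V$ it lies between $1/3$ and $1/2$, and is exactly $1/2$ in large markets. It would be interesting to know whether one half can be secured when boxes have no duplicates.

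\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:capped}}

\begin{proof}
We may condition on any randomization used in breaking ties. Let $S$ be the set of boxes opened by the generalized Pandora's rule. For $i\in S$ let $h_i$ be the vector of prizes found before box $i$ is opened. Define
\[
Y_i=(h_i,z_i)\quad(i\in S),\qquad Y_i=\kappa\quad(i\notin S).
\]
We record four facts.

(i) \emph{Only the last prize can be capped.} If $i\in S$ and $X_i\ge z_i$, then every other closed box $j$ has reservation value at most $z_i<\infty$. So $\gamma_j(h_i,X_i)\le\gamma_j(h_i,z_i)\le0$, and the rule stops.

(ii) \emph{$\gamma_i(Y_i)\ge0$ for $i\in S$, and $\gamma_i(Y_i)\le0$ for $i\notin S$.} For $i\in S$ we have $z_i>0$ and $\gamma_i(h_i,y)>0$ for $y<z_i$. By \eqref{eq:second} and dominated convergence, this function is continuous on $[0,\infty]$, which gives the first claim. If the last prize is capped, the second claim was shown in (i). Otherwise $\kappa$ is the vector at which the rule stops, and there no closed box has positive gain.

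(iii) \emph{If $X_i>t$ then $N_{Y_i}(t)\le N_\kappa(t)$.} This is trivial for $i\notin S$. For $i\in S$, fact (i) shows that $h_i$ consists of the entries of $\kappa$ preceding that of box $i$. Also $z_i>t$ if and only if $\min(X_i,z_i)>t$.

(iv) \emph{$Y_i$ is a function of the prizes other than $X_i$.} It is found by running the rule until it either selects box $i$ or stops.

Now run any policy on the same prizes, and let $T$ be the set it opens. Whether $i\in T$ is also decided without seeing $X_i$. By (iv), the pair $(1_{\{i\in T\}},Y_i)$ is independent of $X_i$. So the policy earns
\begin{equation}\label{eq:amortize}
E\Big[u(X_T)-\sum_{i\in T}\Delta(X_i\mid Y_i)\Big]+E\sum_{i\in T}\gamma_i(Y_i).
\end{equation}
Let $\sigma=E\sum_{i\in S}\gamma_i(Y_i)$. By (ii), $\sigma\ge0$ and the last term of \eqref{eq:amortize} is at most $\sigma$.

With $T_t=\{i\in T:X_i>t\}$, the quantity in square brackets is
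\[
\int\Big(\min\{k,|T_t|\}-\big|\{i\in T_t:N_{Y_i}(t)<k\}\big|\Big)d\mu .
\]
Where $N_\kappa(t)<k$, fact (iii) makes the integrand $\min\{k,|T_t|\}-|T_t|\le0$. Elsewhere it is at most $k$. So the integral is at most $W(\kappa)$, and $V\le\sigma+EW(\kappa)$.

Finally take $T=S$. Since $u(X_S)=\sum_{i\in S}\Delta(X_i\mid h_i)$, equation \eqref{eq:second} shows that the quantity in square brackets is
\[
\sum_{i\in S}\mu\{t<\min(X_i,z_i),\ N_{h_i}(t)=k-1\}.
\]
By (i), the $i$th set contains $(k,t)$ precisely when box $i$ supplies the $k$th capped prize to exceed $t$. The sum is therefore $\mu\{N_\kappa(t)\ge k\}=H(\kappa)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
Suppose a policy opens the set $T$, and let $q_i=\Pr(i\in T)$. The event $i\in T$ is independent of $X_i$, so $EN_{X_T}(t)=\sum_iq_i\Pr(X_i>t)$. Jensen's inequality in \eqref{eq:u} gives $V\le\overline V$.

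Next use $\min\{k,N\}\le bk+(1-b)N$. For each $q$, the expression maximized in $\overline V$ is at most
\[
\int kb\,d\mu+\sum_iq_i\Big(E\int_{t<X_i}(1-b)\,d\mu-c_i\Big).
\]
Since $0\le q_i\le1$, the second inequality follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:theta}}

We use the ballot theorem in the following form \cite{Ta}. If $\eta_1,\dots,\eta_K$ are exchangeable nonnegative integer random variables, then
\[
\Pr\big(\eta_1+\dots+\eta_k<k\text{ for all }k\le K\ \big|\ \eta_1+\dots+\eta_K=j\big)=(1-j/K)^+ .
\]

\begin{proof}
Let $\tau_K$ be the first time at which $\Pi_k(s)\ge k$ for some $k\le K$. The process $\Pi_K$ spends mean time $1/K$ at each integer, so
\[
E\tau_K=\int_0^\infty E\big(1-\Pi_K(s)/K\big)^+ds=\frac1K\sum_{j=0}^K\Big(1-\frac jK\Big)=\frac{K+1}{2K}.
\]
If $\cK\subseteq\{1,\dots,K\}$ then $\tau\ge\tau_K$. In general $\tau\ge\lim_K\tau_K$, and this decreasing limit has mean $1/2$.
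\end{proof}

\section{Proof of Lemma~\ref{lem:prices}}

\begin{proof}
Let $\nu$ be the measure $k\,d\mu$. Call a sequence $v=(v_k)$ of nonnegative integers \emph{live} if $v_k<k$ for all $k\in\cK$. Put
\[
W(x;v)=\nu\{N_x(t)+v_k\ge k\}\ \text{ if $v$ is live},\qquad W(x;v)=\infty\ \text{ otherwise}.
\]
This is nondecreasing in $v$. Also $W(x;0)=W(x)$ and $W(x;\Pi(s))=W_s(x)$.

\emph{Construction of the prices.} When $\Pi(s)$ is live, let
\[
C_s=\{(k,t):N_x(t)+\Pi_k(s)=k-1\},\qquad B_s=\{(k,t)\in C_s:W_s(x,t)<r\}.
\]
Otherwise let $B_s$ be empty. In the live case,
\[
W_s(x,y)=W_s(x)+\nu(C_s\cap\{t<y\}).
\]

For each $s\ne1$, almost surely on the event that $\Pi(s)$ is live, this is a finite and continuous function of $y$. That is clear if $\cK$ is finite. If $\cK$ is infinite, use $\Pi_k(s)/k\to s$. For $s>1$ the sequence $\Pi(s)$ is then not live. For $s<1$ we have $k-\Pi_k(s)\to\infty$, so only a finite set of terms, not depending on $y$, contributes to $W_s(x,y)$.

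Thus $B_s$ is the part of $C_s$ below the level at which $W_s(x,\cdot)$ first reaches $r$, or all of $C_s$ if it never does. It follows that for each $s\neq1$, almost surely,
\begin{equation}\label{eq:B}
\nu(B_s\cap\{t<y\})=\min\{r,W_s(x,y)\}-\min\{r,W_s(x)\}\quad\text{for all }y .
\end{equation}
Both sides are zero when $\Pi(s)$ is not live. Define
\[
a(k,t)=k\int_0^\infty\Pr\big((k,t)\in B_s\big)\,ds .
\]
For $(k,t)$ to lie in $B_s$ we need $\Pi_k(s)=k-1-N_x(t)$. This is impossible if $N_x(t)\ge k$, and otherwise it holds for a mean time of $1/k$. So $0\le a\le1$, and $a=0$ wherever $N_x(t)\ge k$. Hence
\[
b(k,t)=a(k,t)+1_{\{N_x(t)\ge k\}}
\]
is a price function. By \eqref{eq:D}, \eqref{eq:B} and Tonelli's theorem, $\int_{t<y}a\,d\mu=D_r(x,y)$. With \eqref{eq:Delta}, this gives the identity in the lemma.

\emph{The total of the prices.} Since $\int kb\,d\mu=W(x)+\int a\,d\nu$, it remains to show that $\int a\,d\nu\le r-W(x)$. Writing the factor $k$ in $a$ as $\sum_{j\ge1}1_{\{k\ge j\}}$, we have
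\begin{equation}\label{eq:layers}
\int a\,d\nu=\sum_{j\ge1}E\int_0^\infty\nu(B_s\cap\{k\ge j\})\,ds .
\end{equation}
Let $Z(v)=\min\{r,W(x;v)\}$. Let $e^j$ be the sequence equal to $1$ in coordinates $k\ge j$ and $0$ elsewhere, so that an arrival in $\xi_j$ adds $e^j$ to $\Pi$. We claim that whenever \eqref{eq:B} holds,
\begin{equation}\label{eq:jump}
\nu(B_s\cap\{k\ge j\})\le Z(\Pi(s)+e^j)-Z(\Pi(s)).
\end{equation}
Indeed, letting $y\to\infty$ in \eqref{eq:B} gives $Z(\Pi(s))+\nu(B_s)\le r$. Also, by the definition of $C_s$,
\[
W(x;\Pi(s)+e^j)\ge W_s(x)+\nu(B_s\cap\{k\ge j\}),
\]
where the left side is infinite if $\Pi(s)+e^j$ is not live. These two inequalities give \eqref{eq:jump}.

For a Poisson process of rate $1$, the expected integral of a nonnegative predictable process equals the expected sum of its values at the arrival times. Apply this to each $\xi_j$. Almost surely no two of the $\xi_j$ have an arrival at the same time, so \eqref{eq:layers} and \eqref{eq:jump} give
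\[
\int a\,d\nu\le E\sum_s\big[Z(\Pi(s))-Z(\Pi(s-))\big].
\]
Here the sum is over the arrival times of all the processes, and $\Pi(s-)$ is the coordinatewise left limit.

If $s<s'$ then $\Pi(s)\le\Pi(s'-)$. Since $Z$ is nondecreasing, the terms of the sum are lengths of nonoverlapping intervals within $[Z(0),r]=[W(x),r]$. The sum is therefore at most $r-W(x)$.
\end{proof}

\end{document}
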